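# Realization of Prescribed Rate-Distortion Functions by Binary Sources

Claude

*Autonomous unpublished manuscript*

Abstract—**The problem of computing a rate-distortion function is inverted: a curve is given, and a binary source with memory is sought that has this curve under Hamming distortion. No such curve is steeper than that of a fair coin. Conversely, let a convex nonincreasing curve vanish at $D=1/2$ and be strictly less steep than the coin's on $(0,1/2)$, with a margin of at least a power of $1/2-D$ near $1/2$. It is shown that this curve is exactly the rate-distortion function of a stationary ergodic source. Straight lines, parabolas, and curves with a dense set of corners all occur. Stationarity also imposes two restrictions on the order of contact with the coin's curve and its vertical translates. Together these results give a necessary and sufficient condition for curves that are smooth on $(0,1/2]$ and do not begin with a segment of the Shannon lower bound.**

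## I. Introduction

The rate-distortion function $R(D)$ gives the least rate at which a source can be reproduced with average distortion $D$ [1]–[3]. Blahut's algorithm [4] passes from a source to its curve. This paper studies the opposite passage for binary sources with memory and Hamming distortion. Which curves belong to some source?

The question is suggested by Corollary 7 of [4], which writes the problem for binary $n$-tuples as that of fitting the source by the output of a binary symmetric channel. Such channels compose, so a noisier channel never gives a better fit. With $h$ the binary entropy function, this yields

$$-R'(D)\le h'(D)=\log\frac{1-D}{D}. \tag{1}$$

Up to approximation, (1) is the only restriction beyond the familiar ones (Corollary 2). The exact problem is more delicate. For a stationary source, wherever the Shannon lower bound is not tight, equality in (1) is impossible at a point of $(0,1/2)$ where $R$ is twice differentiable. Moreover, unless the source is a fair coin, its curve has only finite order of contact with the coin's at $D=1/2$ (Theorem 2).

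The main result is a converse. If (1) is strict on $(0,1/2)$, with a power margin near $1/2$, then a stationary ergodic source realizes the curve exactly (Theorem 3). The two results match for smooth curves that have no initial segment on the Shannon lower bound (Corollary 1). Curves with such a segment, and nonsmooth curves that fail the hypotheses of Theorem 3, are not classified here.

Earlier work on sources with memory has mostly started from the source. Gray [5] found a range in which the Shannon lower bound is tight for a Markov source, and Wyner and Ziv [6] gave block bounds. Composition of channels is used in [7] to show that the range of tightness for a block is an interval.

The closest inverse result is due to Vereshchagin and Vitányi [8]. For individual words, with Kolmogorov complexity in place of information, they showed that every shape obeying the analog of (1) occurs to within $o(n)$ bits. Corollary 2 is a probabilistic counterpart of their theorem. Approximation cannot decide the stationary problem, because Theorem 2 shows that the set of stationary curves is not closed.

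The construction borrows four known devices: superposition codes [9], nested blocks as used to prescribe entropy [10], small sample spaces with prescribed marginals [11], and coalescing random maps [12].

## II. Rate-Distortion Functions of Binary Blocks

Letters are $\pm1$, $d$ is Hamming distance, and logarithms are natural. *Noise of correlation $r$* multiplies the letters of a word by independent signs of mean $r$, independent of everything else. The inverse function of $h'$ is $\Delta(\beta)=1/(1+e^\beta)$, and $1-2\Delta(\beta)=\tanh(\beta/2)$.

A *curve* is a continuous convex nonincreasing function $\varphi$ on $[0,1/2]$ with $\varphi(1/2)=0$. Its *steepness* is $s_\varphi(D)=-\varphi'(D-)$.

For a random word $X$ of length $n$, a finite-valued variable $U$, and $\beta\ge0$, let

$$V(\beta;X|U)=\frac1n\min_Y\,[I(X;Y|U)+\beta\,\mathbb E\,d(X,Y)],\qquad \operatorname{err}(X|U)=\frac1n\min_{y(\cdot)}\mathbb E\,d(X,y(U)).$$

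The parameter of [4] is $-\beta$. With $U$ omitted, $V=\min_D[R_n(D)+\beta D]$, where $R_n$ is the rate-distortion function of $X$ per letter. Thus $V$ and $R_n$ determine each other. For a stationary source, $R=\lim R_n=\inf R_n$, and likewise $V=\lim V_n=\inf V_n$.

The following standard facts will be assumed. The quantity $nV$ is continuous in the distribution. It is subadditive under concatenation, is additive for independent blocks, and does not increase when letters are deleted. Also

$$V(\beta;X|U,U')\le V(\beta;X|U)\le V(\beta;X|U,U')+\tfrac1nI(X;U'|U). \tag{2}$$

Finally, for every positive random variable $\Lambda$,

$$nV(\beta;X|U)\ge\mathbb E\log\Lambda-\mathbb E\log\max_y\mathbb E[\Lambda e^{-\beta d(X,y)}\mid U]. \tag{3}$$

For a suitable $\Lambda=\lambda(U,X)$, the maximum is at most one and $\mathbb E\log\Lambda=nV$. This is [4, Theorems 5 and 7] applied to each value of $U$. A general $\Lambda$ is reduced to $\mathbb E[\Lambda|U,X]$ by Jensen's inequality.

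Let $A_\beta$ be the $n$-tuple transition matrix of the binary symmetric channel with crossover probability $\Delta(\beta)$. Define

$$\Gamma(\beta;X)=\log2-\log(1+e^{-\beta})-V(\beta;X).$$

Put $g=R_n+h-\log2$, and let $K$ denote binary relative entropy. Corollary 5 of [4] and the definition of $V$ give

$$\Gamma(\beta;X)=\frac1n\max_q\mathbb E\log[2^n(A_\beta q)(X)]=\max_D\,[-g(D)-K(D,\Delta(\beta))]. \tag{4}$$

The last bracket is concave in $D$ and is largest where $R_n(D)+\beta D$ is least. The last expression also holds for a stationary source, with $R$ in place of $R_n$.

*Theorem 1:* The function $\Gamma(\beta;X)$ is nondecreasing in $\beta$, and the steepness of $R_n$ is at most $h'$. Hence $R_n+h$ is nondecreasing, as is any limit of such functions.

*Proof:* For $t<\beta$ we have $A_t=A_\beta A'$, with $A'$ another binary symmetric channel. The first assertion follows from (4). It can be written

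$$0\le V(\beta)-V(t)\le\int_t^\beta\Delta. \tag{5}$$

If $\beta>0$ is the steepness at $D$, then $V(\beta)-V(t)\ge(\beta-t)D$. Letting $t\uparrow\beta$ gives $D\le\Delta(\beta)$. ∎

By averaging, (5) also holds conditionally. All the functions $V$ are therefore equicontinuous on $[0,\infty]$.

Call $U$ *$\beta$-stable* for $X$ if $V(\beta;X|U)=\beta\operatorname{err}(X|U)$. This means that, once $U$ is known, no further description is worth its rate. By [4, Theorem 5], applied to a point mass, stability is equivalent to the existence of a *center* $y(U)$ such that

$$\mathbb E\Big[\prod_{i\in B}e^{-\beta X_iy_i(U)}\Bigm|U\Big]\le1\qquad\text{for all }B\subset\{1,\dots,n\}. \tag{6}$$

By Jensen's inequality, stability passes to smaller $\beta$.

*Lemma 1:*

a) If $\beta>0$ and $Y$ attains $V(\beta;X|U)$, then $(U,Y)$ is $\beta$-stable for $X$ with center $Y$, and $n\operatorname{err}(X|U,Y)=\mathbb E\,d(X,Y)$.

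b) Let $X$ arise from $Z$ by noise of correlation $r>0$. Then
$$1-2\operatorname{err}(X|U)=r\,[1-2\operatorname{err}(Z|U)].$$
If $U$ is $b$-stable for $Z$ and $\tanh(t/2)=r\tanh(b/2)$, then $U$ is $t$-stable for $X$.

*Proof:*

a) For any $Y'$ we have $I(X;Y'|U)\le I(X;Y|U)+I(X;Y'|U,Y)$. Minimality of $Y$ therefore gives
$$I(X;Y'|U,Y)+\beta\,\mathbb E\,d(X,Y')\ge\beta\,\mathbb E\,d(X,Y).$$

b) The identity follows from $1-2\operatorname{err}(X|U)=n^{-1}\sum_i\mathbb E\,|\mathbb E[X_i|U]|$. For the second assertion let $b>0$, and let $W$ be a sign of mean $r$. For $\sigma=\pm1$,
$$\mathbb E\,e^{-t\sigma W}=\cosh t-r\sigma\sinh t=1-\theta+\theta e^{-b\sigma},\qquad\theta=\frac{r\sinh t}{\sinh b}\in[0,1].$$
Each expectation (6) for $X$ is thus a convex combination of the expectations (6) for $Z$. ∎

## III. Restrictions Imposed by Stationarity

Both restrictions come from a quantitative form of Theorem 1.

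*Lemma 2:* Let $t\ge0$, and let $\pi$ be the output distribution of $A_t$ when the input is the word $\mathbf 1$. For a distribution $p$ on words of length $n$, put $c_\beta=A_\beta(p/\pi)$. If $c_t\le1$, then for $\beta>t$,

$$n[\Gamma(\beta;p)-\Gamma(t;p)]\ge\tfrac14(\min\pi)^2\big(\max_yc_\beta(y)-1\big)^2.$$

*Proof:* The hypothesis is (6) with center $\mathbf 1$. By (4), the left side therefore equals $\max_q\mathbb E_p\log(A_\beta q/\pi)$. Choose $q_0$ with $A_\beta q_0=\pi$. Since $\sum q_0c_\beta=1$, the maximum $c_\beta(y)$ is at least one.

Take $q=(1-\theta)q_0+\theta\delta_y$ with $0\le\theta\le1/2$. The inequality $\log(1+z)\ge z-z^2$, valid for $z\ge-1/2$, gives the lower bound
$$\theta(c_\beta(y)-1)-\theta^2/(\min\pi)^2.$$
The choice $\theta=(\min\pi)^2(c_\beta(y)-1)/2$ is permitted and proves the lemma. ∎

*Theorem 2:* Let a stationary binary source have entropy rate $H$ and rate-distortion function $R$. Put $g=R+h-\log2$.

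a) If $0<D<1/2$ and $R(D)>H-h(D)$, then
$$\limsup_{x\downarrow0}\frac{g(D)-g(D-x)}{x^2}>0.$$

b) Unless the letters are independent and fair, there are $c,k>0$ such that $g(D)\le-c(1/2-D)^k$ on $[0,1/2]$.

*Proof:*

a) Suppose that $g(D)-g(D-x)=o(x^2)$. Then the steepness at $D$ is $t=h'(D)$, and $\Gamma(t)=-g(D)$. Let $x_\tau=D-\Delta(t+\tau)=O(\tau)$. By (4),

$$\Gamma(t+\tau)-\Gamma(t)=\max_x\,[g(D)-g(D-x)-K(D-x,D-x_\tau)].$$

The bracket is concave, is nonpositive for $x\le0$, and is nonnegative at $x_\tau$. For small $\tau>0$ it is negative at $2x_\tau$, by Pinsker's inequality. The maximum is therefore attained in $[0,2x_\tau]$, and

$$\Gamma(t+\tau)-\Gamma(t)=o(\tau^2). \tag{7}$$

We shall contradict (7). By hypothesis, $V(t)=R(D)+tD>H-\log(1+e^{-t})$. Hence $n$ can be fixed so that

$$H(X_1,\dots,X_n)-nV(t)<n\log(1+e^{-t}). \tag{8}$$

Let $L$ be a multiple of $n$, and let $Y$ attain $V_L(t)$. Cut the word $(X_iY_i)_{i\le L}$ into blocks of length $n$ and select one uniformly. Its conditional distribution, given $Y$ and the position selected, is a random distribution $p$. Let $\nu_L$ be the law of $p$, and let $\nu$ be a weak limit point of the $\nu_L$.

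By Lemma 1a), every such $p$ satisfies the closed condition $c_t\le1$, and

$$V_L(t)=\frac{I(X;Y)}L+\int V(t;p)\,d\nu_L.$$

With any $\beta$ in place of $t$, the same relation holds with "$\le$", by (2) and subadditivity. Subtracting and passing to the limit,

$$\Gamma(t+\tau)-\Gamma(t)\ge\int[\Gamma(t+\tau;p)-\Gamma(t;p)]\,d\nu. \tag{9}$$

For each block, its mutual information with $Y$ plus $t$ times its expected distortion is at least $nV(t)$. Therefore $\int[H(p)-t\,\mathbb E_pd(\cdot,\mathbf 1)]\,d\nu$ is at most the left side of (8). At $p=\pi$ the integrand equals the right side of (8). Thus $\nu$ is not concentrated at $\pi$.

Let $p\ne\pi$ and $c_t\le1$. Since $A_t$ is invertible, $c_t$ is not identically one, although $c_t(\mathbf 1)=1$. Some word $y$ with $c_t(y)=1$ therefore has a neighbor at which $c_t<1$. Now $c_t=A'c_{t+\tau}$, where $A'$ has crossover probability $a$ of exact order $\tau$. Inverting $A'$ gives

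$$c_{t+\tau}(y)=1+a\sum_{y':\,d(y,y')=1}[1-c_t(y')]+O(a^2).$$

By Lemma 2, the integrand of (9), divided by $\tau^2$, has a positive lower limit at this $p$. The integrand is nonnegative for all $p$, so Fatou's lemma contradicts (7).

b) For some $n$ and some nonempty $B\subset\{1,\dots,n\}$, the number $\mu=\mathbb E\prod_{i\in B}X_i$ is nonzero. Apply Lemma 2, with $t=0$, to the distribution of the first $n$ letters. Under the uniform distribution, $c_\beta-1$ has mean zero and has the Fourier coefficient $\mu(1-2\Delta(\beta))^{|B|}$. Its maximum is at least half the modulus of this coefficient. Since $V\le V_n$, it follows that $\Gamma(\beta)\ge c'(1/2-\Delta(\beta))^{2n}$ with $c'>0$.

Taking $\beta$ to be the steepness at $D$ in (4), we obtain

$$-g(D)\ge c'(1/2-\Delta(\beta))^{2n}+2(\Delta(\beta)-D)^2\ge c\,(1/2-D)^{2n}.\qquad∎$$

## IV. Sources with a Prescribed Rate-Distortion Function

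The principal result is the following.

*Theorem 3:* Let $\varphi$ be a curve with $s_\varphi<h'$ on $(0,1/2)$. Suppose that for some $c,k_0>0$,
$$h'(D)-s_\varphi(D)\ge c\,(1/2-D)^{k_0}$$
for all $D$ sufficiently near $1/2$. Then $\varphi$ is the rate-distortion function of a stationary ergodic binary source. Its letters can be taken fair and pairwise independent.

The source is built from longer and longer blocks whose curves descend to $\varphi$. Since $R=\inf R_n$, a block whose curve falls even slightly below $\varphi$ cannot be corrected later. Each block therefore carries a family of partial descriptions that satisfy exact inequalities. The main task is to restore exactness after each random coding step.

Fix $k\ge2$ and $u_0>0$. Call $s:(0,1/2)\to(0,\infty)$ *admissible* if it is continuous and nonincreasing, $s<h'$, and $s\le h'-(h')^k$ wherever $h'\le u_0$. Put

$$\Phi_s(\beta,D)=\int_0^D\min(\beta,s(x))\,dx.$$

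If $\psi(D)=\int_D^{1/2}s$, then $\Phi_s(\beta,1/2)=\min_D[\psi(D)+\beta D]$. A memoryless source with minority probability $D$ has $V=\Phi_{h'}(\beta,D)$.

*Definition:* An *$s$-cascade* of length $n$ is a Markov process $U(D)$, $0\le D<1/2$, of finite-valued variables, together with constants $0<\delta<1/4$, $\delta<D_*<1/2$, $C\ge0$, and $0<v_0<1$, subject to C1–C4 below. We write $X=U(0)$, $Z=U(\delta)$, and $r=1-2\delta$, and define $b(t)$ by $r\tanh(b(t)/2)=\tanh(t/2)$. The word $X$ is the *block* of the cascade.

- **C1.** For all $D$ and $\beta$, we have $\operatorname{err}(X|U(D))=D$ and $V(\beta;X|U(D))\ge\Phi_s(\beta,D)$.
- **C2.** On each of the intervals $[0,\delta]$ and $[D_*,1/2)$, $U(D)$ is a word of length $n$, and for $D'<D$ the word $U(D')$ arises from $U(D)$ by noise of correlation $(1-2D)/(1-2D')$. On the second interval $U(D)$ is uniformly distributed.
- **C3.** For $D\ge\delta$, $U(D)$ is $b(s(D))$-stable for $Z$.
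- **C4.** For $D\ge D_*$, every word $y$, and every real vector $v$ with $\|v\|_\infty\le v_0$,

$$\mathbb E\Big[\prod_i(1+v_iZ_i)\Bigm|U(D)=y\Big]\le\exp\big(C\,|\operatorname{supp}v|\,\|v\|_\infty^{2k+1}\big)\prod_i\Big(1+\frac{1-2D}{r}v_iy_i\Big). \tag{10}$$

In any cascade, $D_*$ may be increased and $\delta$ may be decreased, with $C$ and $v_0$ unchanged. Indeed, decreasing $\delta$ adds noise to $Z$. Then C4 persists on rescaling $v$, and C3 persists by Lemma 1b). For $D$ below the old $\delta$, that lemma is applied to $U(D)$, which is stable for itself at every slope.

A single fair letter, observed through successively noisier binary symmetric channels, is an $s$-cascade for every admissible $s$, with $C=0$.

The next two lemmas are proved in the Appendix. The first controls distortions near $1/2$ independently of the block length.

*Lemma 3:* There is $\beta_0>0$, depending only on $k,u_0,C,v_0$, with the following property. Let $X$ arise from $Z$ by noise of correlation $r\ge1/2$, and let $U(D)$ satisfy (10), where $h'(D)\le\beta_0$. Then $\operatorname{err}(X|U(D))=D$. Moreover, for every admissible $s$, the variable $U(D)$ is $b(s(D))$-stable for $Z$, and $V(\beta;X|U(D))\ge\Phi_s(\beta,D)$ for $\beta\le\beta_0$.

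The second concerns a random tree code. Let $U_0,T_1,\dots,T_m,W$ be independent and finite-valued. Let $U_a=f_a(U_{a-1},T_a)$, and let $X=f(U_m,W)$ be a word of length $n$. Given $0=\ell_0\le\dots\le\ell_m$ and $N=Mn$, form a tree in which each node of depth $a-1$ has $\lceil e^{N(\ell_a-\ell_{a-1})}\rceil$ children. Label each node of depth $a$ independently with $M$ independent copies of $T_a$, and call the labeling $\mathcal C$.

Choose a uniform path $J_0,\dots,J_m$ from the root, and take $M$ independent copies $U_0^M,W^M$ of $U_0,W$. Run the $M$ recursions with the labels on this path. The result is a word $X'$ of length $N$. Put $S_a=(\mathcal C,U_0^M,J_a)$.

*Lemma 4:* For each $a$ and $\beta$,
$$\liminf_{M\to\infty}V(\beta;X'|S_a)\ge\min_{a'\ge a}\,[\ell_{a'}-\ell_a+V(\beta;X|U_{a'})].$$

The following theorem is the inductive step.

*Theorem 4:* Let $s$ and $\tilde s$ be admissible, with $\tilde s<s$ everywhere, and let $\varepsilon>0$. Let $X$ be the block of an $s$-cascade of length $n$. For all large $M$ there is an $\tilde s$-cascade of length $N=Mn$ whose block $X'$ has the following properties.

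a) Any two of its $M$ subblocks of length $n$ are independent copies of $X$.

b) $V(\beta;X')\le\Phi_s(\beta,1/2)+4\varepsilon(1+\beta)$ for all $\beta$.

*Proof:* Put $\psi(D)=\int_D^{1/2}s$, $t=(s+\tilde s)/2$, and $\Omega=\Phi_s-\Phi_{\tilde s}$. Note that $\Omega(\beta,D)$ is nondecreasing in $\beta$.

*1) Choice of constants.* We have
$$\frac1r\int_\delta^{1/2}b(s(x))\,dx=\int_0^{1/2}b(s(\delta+rz))\,dz.$$
The last integrand is at most $h'(z)$ and tends to $s(z)$ as $\delta\to0$. By dominated convergence, $\delta$ can be decreased until $\delta\le\varepsilon$ and

$$\int_\delta^{1/2}\Big[\frac{b(s(x))}r-s(x)\Big]dx\le\frac\varepsilon2. \tag{11}$$

Increase $D_*$ until $\psi(D_*)\le\varepsilon$. Choose $\alpha\in(0,1/2)$ with $h(\alpha)+\alpha n2^n\le\varepsilon/2$. Choose $0<v_1\le\min(v_0,1/(2n))$ so that $4(2nw)^\alpha\le w^{\alpha/2}$ for $0\le w\le v_1$. Let $\beta_0$ be given by Lemma 3 for the constants $C+1$ and $v_1$.

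Next choose $D_0\in(D_*,1/2)$ so near $1/2$ that

$$h'(D_0)\le\beta_0,\qquad n(1-2D_0)\le\varepsilon(1-2D_*),\qquad\psi(D_0)<\Omega(\beta_0,1/2). \tag{12}$$

The function $\Omega(t(D),D)$ is continuous and positive on $[\delta,D_0]$. Let $\kappa$ be its minimum there. For a grid $D_0>D_1>\dots>D_m=\delta$ containing $D_*$, put

$$z_a=\frac{D_a-\delta}r,\qquad b_a=b(s(D_a)),\qquad b'_a=b(t(D_a)),\qquad\ell_a=\sum_{j=1}^ab_j(z_{j-1}-z_j).$$

Take the mesh at most $\min(\varepsilon,\kappa/(2s(\delta)))$, and so small that

$$t(D_a)>\tilde s(D_{a+1}),\qquad\ell_a\le\psi(D_a)+\varepsilon. \tag{13}$$

This is possible by uniform continuity and (11). From now on only $M$ varies, and $o(1)$ refers to $M\to\infty$. By (5), such errors are uniform in $\beta$.

*2) Random coding.* Write the Markov chain $U_a=U(D_a)$ as $U_a=f_a(U_{a-1},T_a)$, with $U_0,T_1,\dots,T_m$ independent. For $D_a\ge D_*$, use the following particular representation. Each letter is kept with probability $(1-2D_{a-1})/(1-2D_a)$ and is otherwise replaced by a fresh fair letter. By (12), with probability at least $1-\varepsilon$ every letter has been replaced by the time $D_*$ is reached. In that event the later variables do not depend on $U_0$.

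Form the tree code. Let $Z'$ be the word of length $N$ obtained before the final noise, and $X'$ the word obtained after it. For $a'\ge a$,
$$\ell_{a'}-\ell_a\ge\int_{D_{a'}}^{D_a}s,\qquad\ell_{a'}-\ell_a\ge b_a(z_a-z_{a'}).$$
By C3, $V(b_a;Z|U_{a'})=b_az_{a'}$. Lemma 4, applied once to $X$ and once to $Z$, now gives

$$V(\beta;X'|S_a)\ge\Phi_s(\beta,D_a)-o(1),\qquad V(b_a;Z'|S_a)\ge b_az_a-o(1). \tag{14}$$

Averaged over $\mathcal C$, the $M$ recursions have their original distribution. Hence

$$\operatorname{err}(Z'|S_a)\le z_a. \tag{15}$$

For $D_a\le D_*$, running the recursions from a fixed word in place of $U_0$ gives an estimate of $X'$ that depends only on $(\mathcal C,J_a)$. Its error rate is at most $D_a+\varepsilon$. Therefore

$$V(\beta;X'|\mathcal C)\le\ell_a+\beta(D_a+\varepsilon)+o(1),\qquad D_a\le D_*. \tag{16}$$

*3) Reduction of the set of codes.* The labels on the path determine maps $F_1,\dots,F_M$ from words of length $n$ to words of length $n$. The map $F_j$ carries the $j$th copy of $U_0$ to the $j$th subblock of $Z'$. There are $2^{n2^n}$ possible maps.

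Each of the following numbers is an average over $\mathcal C$:

- the joint probabilities of any $\lfloor\alpha M\rfloor$ of the maps $F_j$;
- the left sides of (14)–(16), with $\beta$ restricted to the multiples of $1/M$ in $[0,M]$.

There are at most $e^{\varepsilon M/2}+O(M^2)$ of these numbers. By Carathéodory's theorem, all are preserved by some distribution of $\mathcal C$ supported on at most $e^{\varepsilon M}$ labelings. Use that distribution henceforth, keeping $\mathcal C$ independent of the path, $U_0^M$, and the noise.

By (5), relations (14)–(16) remain valid for all $\beta$. Part a) holds once $\alpha M\ge2$. For part b), the choice of grid gives
$$\min_{D_a\le D_*}[\psi(D_a)+\beta D_a]\le\Phi_s(\beta,1/2)+\varepsilon(1+\beta).$$
Part b) follows from this, (2), (13), (16), and $H(\mathcal C)\le\varepsilon N$. It remains to construct the new cascade $U'$.

*4) Distortions $D\ge D_0$.* Put $U'(D_0)=U_0^M$, and obtain $U'(D)$ for larger $D$ by adding successive noises as in C2. Given $U'(D)=y$, any $\lfloor\alpha M\rfloor$ subblocks of $Z'$ are independent, with their original conditional distributions. If all $M$ were independent, (10) would hold with the old constants.

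To bound the discrepancy, let $w=\|v\|_\infty\in(0,v_1]$. Write the product of the factors $1+v_iZ'_i$ over subblock $j$ as $1+x_j$, so that $|x_j|\le2nw\le1$. In the expansion of $\prod_j(1+x_j)$, only terms of degree exceeding $\alpha M$ can have a different mean from the independent case. The discrepancy is therefore at most $2\cdot2^M(2nw)^{\alpha M}$.

The right side of (10) is at least $(1-w)^N\ge2^{-M}$. The relative discrepancy is thus at most $2w^{\alpha M/2}$, which is at most $w^{2k+1}$ for large $M$. Hence C4 holds with the constants $C+1$, $v_1$, and with $D_0$ in place of $D_*$.

For $D\ge D_0$, Lemma 3 now gives C3, and also C1 for $\beta\le\beta_0$. For $\beta\ge\beta_0$ and large $M$, relations (2), (14), and (12) give

$$V(\beta;X'|U'(D))\ge V(\beta;X'|S_0)\ge\Phi_s(\beta,1/2)-\psi(D_0)-o(1)\ge\Phi_{\tilde s}(\beta,1/2).$$

This completes C1 in this range.

*5) Restoration of exact stability.* For $a=0,\dots,m-1$ in turn, let $Y_a$ attain
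$$V(b'_a;Z'|S_a,Y_0,\dots,Y_{a-1}).$$
Generate it from $Z'$ and the conditioning variables with fresh randomness. Let $\iota_a$ be its conditional mutual information with $Z'$, per letter.

Put $G_a=(S_a,Y_0,\dots,Y_a)$ and $z'_a=\operatorname{err}(Z'|G_a)$. By Lemma 1a), $G_a$ is $b'_a$-stable for $Z'$. Put also $G_m=(S_m,G_{m-1})$, which determines $Z'$.

For $j\le a$ and $j<m$, the way $Y_j$ is generated gives
$$I(Z';Y_j|S_a,Y_0,\dots,Y_{j-1})\le I(S_a,Z';Y_j|S_j,Y_0,\dots,Y_{j-1})=N\iota_j.$$
Consequently $I(Z';G_a|S_a)\le N\sum_{j\le a}\iota_j$, where $\iota_m=0$. Minimality of $Y_a$, together with (15) and (14), yields

$$\iota_a+b'_az'_a\le b'_az_a,\qquad\sum_{j\le a}\iota_j+b_az'_a\ge b_az_a-o(1).$$

It follows that
$$0\le\iota_a\le b'_a(z_a-z'_a),\qquad(b_a-b'_a)(z_a-z'_a)\le\sum_{j<a}\iota_j+o(1).$$
Since $b_a>b'_a$ and $m$ is fixed, induction shows that $\iota_a\to0$ and $z'_a\to z_a$. Writing $D'_a=\operatorname{err}(X'|G_a)$, we conclude from Lemma 1b), (2), and (14) that

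$$D_a-o(1)\le D'_a\le D_a,\qquad V(\beta;X'|G_a)\ge\Phi_s(\beta,D_a)-o(1). \tag{17}$$

Finally put $G_{-1}=U_0^M$ and $D'_{-1}=D_{-1}=D_0$. By Lemma 3, $G_{-1}$ is $b'_0$-stable for $Z'$.

*6) Distortions $D<D_0$.* Let $\xi_{-1},\dots,\xi_{m-1}$ be new independent variables, uniform on $[0,1]$. For $\delta<D<D_0$, write
$$D=(1-\theta)D'_a+\theta D'_{a+1},\qquad0\le\theta<1.$$
Let $U'(D)$ be $(a+1,G_{a+1})$ if $\xi_a<\theta$, and $(a,G_a)$ otherwise. Put $U'(\delta)=Z'$, and continue to $U'(0)=X'$ by dividing the final noise as in C2. Each $G_a$ determines its predecessors, so $U'$ is a Markov process.

For $D\le\delta$, we have $V(\beta;X'|U'(D))=\Phi_{h'}(\beta,D)$, and the requirements are immediate.

For $\delta<D<D_0$, the error rate is $D$ by construction. Both $G_a$ and $G_{a+1}$ are $b(t(D_a))$-stable for $Z'$, and hence so is $U'(D)$. By (13) and (17), $\tilde s(D)\le t(D_a)$ for large $M$. This proves C3.

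If $\beta\le t(D_a)$, Lemma 1b) gives
$$V(\beta;X'|U'(D))=\beta D\ge\Phi_{\tilde s}(\beta,D).$$
If $\beta>t(D_a)$, then (2), (17), and the choices of $\kappa$ and the mesh give, for large $M$,

$$V(\beta;X'|U'(D))\ge\Phi_s(\beta,D_{a+1})-o(1)\ge\Phi_{\tilde s}(\beta,D_a)+\frac\kappa2-o(1)\ge\Phi_{\tilde s}(\beta,D).$$

This proves C1 and completes the proof. ∎

*Proof of Theorem 3:* We first approximate $s_\varphi$ from above. The function $\mu=h'-s_\varphi$ is positive and lower semicontinuous. Put
$$\sigma_0(D)=h'(D)-\inf_x\,[\mu(x)+|x-D|].$$
The infimum is positive and 1-Lipschitz, and $h''\le-4$. Hence $\sigma_0$ is continuous and decreasing, with $s_\varphi\le\sigma_0<h'$. Near $1/2$, the difference $h'-\sigma_0$ is still at least a constant times a power of $1/2-D$. For $i\ge1$ put

$$\sigma_i(D)=\min\Big\{\sigma_0(D),\ (i+1)\int_{i/(i+1)}^1s_\varphi(xD)\,dx\Big\},\qquad s_i=(1-2^{-i})\sigma_i+2^{-i}h'.$$

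The $s_i$ are admissible for one choice of $k$ and $u_0$. They decrease strictly to $s_\varphi$, which is left continuous.

Start from the cascade of one fair letter $X^1$, and apply Theorem 4 repeatedly, with $s=s_i$, $\tilde s=s_{i+1}$, and $\varepsilon=1/i$. This gives blocks $X^i$ of lengths $n_i\to\infty$. Let $V_\varphi(\beta)=\min_D[\varphi(D)+\beta D]$. By C1 and Theorem 4b),

$$V(\beta;X^i)\ge V_\varphi(\beta),\qquad V(\beta;X^i)\to V_\varphi(\beta). \tag{18}$$

By Theorem 4a) and induction, for $j\ge i$ the aligned subblocks of $X^j$ of length $n_i$ are pairwise independent copies of $X^i$.

Let $P_j$ be the stationary source obtained by concatenating independent copies of $X^j$ with a uniform random phase. Let $P$ be a weak limit point of the $P_j$. Conditioning on the phase and deleting incomplete blocks shows that $\lim_LV_L(\beta;P_j)\ge V(\beta;X^j)$. This limit is an infimum, so $V_L(\beta;P_j)\ge V_\varphi(\beta)$ for every $L$.

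Given the phase modulo $n_i$, a window of length $L$ consists of copies of $X^i$ and at most $2n_i$ other letters. Hence, for $j\ge i$,

$$V_\varphi(\beta)\le V_L(\beta;P_j)\le V(\beta;X^i)+\frac{\log n_i+2\beta n_i}L.$$

Let $j$, then $L$, and then $i$ tend to infinity. By (18), $V(\beta;P)=V_\varphi(\beta)$ for every $\beta$. Therefore $P$ has rate-distortion function $\varphi$.

To prove ergodicity, take a bounded function of $l$ consecutive letters and average it over $L$ shifts. Under $P_j$, $j\ge i$, and given the phase, this average is within $O(l/n_i+n_i/L)$ of an average of about $L/n_i$ bounded, pairwise independent variables. Their common mean does not depend on the phase. The variance of the average is thus $O(l/n_i+n_i/L)$, and the same bound holds under $P$.

Letting $L$ and then $i$ tend to infinity shows that the variance tends to zero. Hence $P$ is ergodic. Pairwise independence of its letters follows from the case $i=1$ above. ∎

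*Corollary 1:* Let $\varphi$ be a curve that is infinitely differentiable on $(0,1/2]$. Suppose that $\varphi+h$ is not constant on any interval $[0,\delta]$, $\delta>0$. Then $\varphi$ is the rate-distortion function of a stationary binary source if and only if

a) $-\varphi'(D)<h'(D)$ for all $0<D<1/2$, and

b) some derivative of $\varphi+h$ of positive order is nonzero at $1/2$.

In that case the source can be taken ergodic.

*Proof:* Sufficiency follows from Theorem 3 and Taylor's formula. For necessity, note that $R(0)=H$, so the Shannon lower bound is tight at no positive $D$. By Theorem 1, $g'\ge0$. If $g'(D)=0$ at an interior point, then also $g''(D)=0$, contrary to Theorem 2a). Condition b) follows from Theorem 2b). ∎

*Corollary 2:* For a function $\varphi$ on $[0,1/2]$, the following are equivalent.

a) $\varphi$ is a curve with $s_\varphi\le h'$.

b) $\varphi$ is a uniform limit of rate-distortion functions of stationary ergodic binary sources.

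c) $\varphi=\lim R_n$ for some binary source, not necessarily stationary.

When these hold, $\theta\varphi$ is exactly realized by a stationary ergodic source for every $0\le\theta<1$.

*Proof:* By Theorem 1, each of b) and c) implies a). Under a), Theorem 3 applies to $\theta\varphi$, which gives b) and the last assertion.

Under b), there are blocks whose curves tend uniformly to $\varphi$. Concatenate independent copies of them, repeating the $j$th until the total length exceeds $j$ times the length of the next. Additivity gives $V_n\to V_\varphi$ uniformly, and hence c). ∎

## V. Examples

For a block of any fixed length, $R_n$ is differentiable wherever $D$ and $R_n(D)$ are positive. If the block has positive entropy, the slope at zero is infinite [2], [3]. Neither property survives the limit. For $0<D_1<1/2$ and $0<\beta<h'(D_1)$, Theorem 3 gives an ergodic source with

$$R(D)=\beta\max(D_1-D,0).$$

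For this source, time sharing between lossless coding and a code of rate zero is optimal at every distortion.

At the other extreme, enumerate the rationals of $(0,1/2)$ as $x_1,x_2,\dots$, and let

$$s_\varphi(D)=\sum_{i:\,x_i\ge D}2^{-i}(1-2x_i).$$

This is at most $1-2D\le h'(D)/2$. The resulting rate-distortion function has a corner at every rational point of $(0,1/2)$.

The parabola $c(1-2D)^2$, $c\ge0$, has steepness $4c(1-2D)$, whereas
$$h'(D)=2(1-2D)+\tfrac23(1-2D)^3+\cdots.$$
The parabola therefore belongs to a stationary ergodic source precisely when $c\le1/2$.

The last example shows that the power margin in Theorem 3 cannot be omitted. For small $\theta>0$,

$$\varphi(D)=\log2-h(D)-\theta e^{-1/(1-2D)}$$

is a curve, smooth on $(0,1/2]$, that satisfies (1) strictly throughout $(0,1/2)$. By Corollary 2, it belongs to a nonstationary source, and each multiple of it by a factor in $[0,1)$ belongs to an ergodic one. By Theorem 2b), it belongs to no stationary source.

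## Appendix

### Estimates for Low Rates and for Random Trees

*Proof of Lemma 3:* Write $U=U(D)$, $u=h'(D)$, and $\rho=1-2D=\tanh(u/2)$. Throughout, $\beta_0$ is taken sufficiently small in terms of $k,u_0,C,v_0$.

Replacing $v$ by $rv$ shows that $X$ satisfies (10) with $\rho$ in place of $\rho/r$. Let $v$ have one nonzero component, tending to zero from either side. This gives $\mathbb E[X_i|U=y]=\rho y_i$, so the error rate is $D$.

Put $t=u-u^{k+1}\ge s(D)$ and $b=b(t)$. Then $b\le3u$ and $\rho/r-\tanh(b/2)\ge u^{k+1}/3$. Apply (10) with $v_i=-y_i\tanh b$ on $B$ and $v_i=0$ elsewhere. The expectation (6) for $Z$, at slope $b$, is at most the $|B|$th power of

$$\Big[1-\Big(\frac\rho r-\tanh\frac b2\Big)\sinh b\Big]e^{Cb^{2k+1}}\le\exp\Big(b\Big[C(3u)^{2k}-\frac{u^{k+1}}3\Big]\Big)\le1.$$

Here we used $k\ge2$. This proves the assertion of stability. By Lemma 1b), it also gives $V(\beta;X|U)=\beta D\ge\Phi_s(\beta,D)$ for $\beta\le t$.

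Now let $t\le\beta\le\beta_0$. In (3) take $\Lambda=\exp[\min(u,\beta)\,d(X,U)]$. For fixed $U$ and $y'$, the function $\Lambda e^{-\beta d(X,y')}$ is a positive constant times $\prod_i(1+v_iX_i)$, with $\|v\|_\infty\le\beta$. Its conditional mean is therefore at most $e^{nC\beta^{2k+1}}$ times its mean under independent errors of probability $D$.

The latter mean is at most one if $\beta\le u$, and it equals $[(1-D)(1+e^{-\beta})]^n$ if $\beta\ge u$. In these two cases $\Phi_{h'}(\beta,D)$ equals $\beta D$ and $h(D)-\log(1+e^{-\beta})$, respectively. In both, (3) gives

$$V(\beta;X|U)\ge\Phi_{h'}(\beta,D)-C\beta^{2k+1}.$$

Put $w=\max(u,\beta)$, so that $w\le\beta+w^{k+1}$. The points $x$ with $w\le h'(x)\le w+w^k/4$ form an interval in $(0,D]$. Its length is at least $w^k/20$, because $|h''|\le5$ there. On this interval,
$$h'(x)\ge\beta,\qquad s(x)\le w-\tfrac34w^k\le\beta-\tfrac12w^k.$$
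Consequently
$$\Phi_{h'}(\beta,D)-\Phi_s(\beta,D)\ge w^{2k}/40\ge C\beta^{2k+1}.\qquad∎$$

*Proof of Lemma 4:* Write $V_{a'}=V(\beta;X|U_{a'})$, and let $\mu$ be the asserted lower bound. We may assume $\mu>0$. Fix $0<\eta<\mu$ and put $\theta=e^{-N(\mu-\eta)}$.

For each $a'\ge a$, take a function $\lambda_{a'}(U_{a'},X)$ as described after (3). Let $\mathcal T$ be the event that, for every $a'\ge a$, the product of its values over the $M$ recursions is at least $e^{N(V_{a'}-\eta)}$. Averaged over $\mathcal C$, the recursions are independent and identically distributed, so $\Pr(\mathcal T)\to1$.

Let $f_y$ be the mean of $1_{\mathcal T}e^{-\beta d(X',y)}$ over $W^M$. It is a function of $U_0^M$ and the labels on the path. Let $L_{a'}$ be the number of descendants at depth $a'$ of a node of depth $a$. Given $U_0^M$ and the labels down to depth $a'$, the mean of $f_y$ is at most

$$e^{-N(V_{a'}-\eta)}\le\theta L_{a'}. \tag{19}$$

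Let $\bar f_y$ be the average of $f_y$ over the leaves below $J_a$. Its $N$th moment is the expected product of $f_y$ over $N$ leaves chosen independently and uniformly below $J_a$.

Expose these leaves, with the labels on their paths, one at a time. The probability that a new path shares its node of depth $a'$ with the part already exposed is at most $N/L_{a'}$. If $a'$ is the greatest such depth, the remaining labels are fresh, and (19) applies. Each new factor thus has conditional mean at most $(m+1)N\theta$. Since there are $2^N$ words $y$,

$$\mathbb E\max_y\bar f_y\le\Big(\sum_y\mathbb E\,\bar f_y^{\,N}\Big)^{1/N}\le2(m+1)N\theta.$$

Finally, use (3) with $\Lambda=1/\theta$ on $\mathcal T$ and $\Lambda=1$ elsewhere. By Jensen's inequality,

$$NV(\beta;X'|S_a)\ge\Pr(\mathcal T)\,N(\mu-\eta)-\log[1+2(m+1)N].$$

Divide by $N$, let $M\to\infty$, and then let $\eta\to0$. ∎
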